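# Sharp Roughness Thresholds for Gradient Flow and Lagrangian Flow Central Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how rough a loss can be before the central limit theorems of Wang (2017) for the gradient flow and Nesterov's accelerated flow break down. Those theorems share their assumptions and their rate, but we show that their ranges of validity differ. For the zero-one loss smoothed at bandwidth $h=n^{-\alpha}$, under a transversality condition, the root-$n$ limit theorem holds for the gradient flow exactly when $\alpha<1/2$, and for the accelerated flow exactly when $\alpha<1$. With a nonzero initial velocity, the accelerated flow needs no lower bound on $h$. For $1/2<\alpha<1$, the error of the gradient flow is at least of order $1/(nh)$ for every bounded design. For the kernel loss of mode seeking in dimension $p\ge2$, the two thresholds are $1/(p+3)$ and $1/(p+2)$, and an initial velocity extends the range to $\alpha<1/(p+1)$. In that model the limits solve stochastic differential equations, although no mini-batches are drawn.

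**Key words**: gradient flow central limit theorem, acceleration, lower bound, smoothed maximum score, mean shift.

## 1 Introduction

### 1.1 Background and Motivation

An algorithm run on an empirical risk follows a random path, which estimates the path it would follow on the population risk. Wang (2017, Theorem 3.1) showed that the difference between the two paths, multiplied by $\sqrt n$, converges to a Gaussian process. For plain gradient descent this is the gradient flow central limit theorem (GF-CLT). For the accelerated differential equation of Su et al. (2016) it is the Lagrangian flow central limit theorem (LF-CLT). Both are proved for a fixed smooth loss whose empirical gradient satisfies a uniform central limit theorem.

Many losses are smooth only at a small scale $h$. Examples are the smoothed classification error of Horowitz (1992) and the kernel density estimate climbed by mean shift (Fukunaga and Hostetler (1975)). Their gradient variance diverges as $h\to0$. We ask how far the two theorems extend in this direction.

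### 1.2 Contributions

The table gives the exponents $\alpha$ for which the limit theorem holds with $h=n^{-\alpha}$. The positive statements assume that the population path crosses the discontinuities transversally (zero-one loss) or is a simple arc (kernel loss).

| | Zero-one loss | Kernel loss, $p\ge2$ |
|---|---|---|
| Size of fluctuations | $n^{-1/2}$ | $(nh^{p+1})^{-1/2}$ |
| Gradient flow | iff $\alpha<1/2$ | iff $\alpha<1/(p+3)$ |
| Accelerated flow from rest | iff $\alpha<1$ | iff $\alpha<1/(p+2)$ |
| Accelerated flow with initial velocity | all $\alpha$ | all $\alpha<1/(p+1)$ |

Recent work extends the GF-CLT to an infinite horizon (Li and Giessing (2026)) and to infinite dimensions (Dombry and Duchamps (2026)), while retaining control of the derivative of the empirical vector field. Integral curves of kernel estimators were studied by Koltchinskii et al. (2007), who obtained a diffusion limit, and by Arias-Castro et al. (2016). They use bandwidths at which that derivative is estimated consistently. It is inconsistent at every threshold in the table.

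Zhang et al. (2017) and Jin et al. (2018) handle rough empirical risks by injecting noise. Our flows are deterministic given the data. In worst-case stability, acceleration compares unfavorably with plain gradient descent (Attia and Koren (2021)). Here the comparison goes the other way.

The closest probabilistic results are those of Kesten and Papanicolaou (1979, 1980) on first and second order motion in weak, stationary, mixing random fields. Their scalings correspond to $\alpha=1/(p+3)$ and $\alpha=1/(p+1)$ in the kernel model, and a drift induced by the noise appears in their work. We borrow their idea of predicting a path from its recent past. For the zero-one loss, whose noise is correlated along entire hyperplanes, we use an explicit corrector in the spirit of the perturbed test functions of Kushner (1984).

To our knowledge the following contributions are new.

- A lower bound on the error of any sample gradient flow in terms of its squared gradient noise. See Section 2.
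- The exact thresholds for the zero-one loss, the leading bias of the gradient flow, and an LF-CLT with no lower bound on the bandwidth. See Section 3.
- The exact thresholds for the kernel loss, and an LF-CLT in a range where the empirical gradient has diverging variance. See Section 4.

### 1.3 Organization

Section 2 defines the flows and states the general lower bound. Sections 3 and 4 treat the two losses, and Section 5 gives an example. Proofs are in the appendix. A prime on a vector denotes transposition, $\|\cdot\|$ is the supremum norm in time, and $\Rightarrow$ is weak convergence in that norm.

## 2 Ordinary differential equations for rough objective functions

Let $U_1,\dots,U_n$ be i.i.d. with law $P$ and empirical law $P_n$. For a loss $\ell_h(\theta;u)$, $\theta\in\mathbb R^p$, put
$$L_n=P_n\ell_h,\qquad g_h=P\ell_h,\qquad \xi=\nabla L_n-\nabla g_h .$$
Unless stated otherwise, $h=n^{-\alpha}$ with $\alpha>0$.

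In both of our models, $L_n$ is smooth with bounded Hessian for each $n$. The derivatives of $g_h$ of orders one to three are bounded uniformly in $\theta$ and $h$. There is a limiting risk $g$ with $\nabla^jg_h-\nabla^jg=O(h)$ uniformly for $j=1,2$. Convexity is not required.

Fix $x_0$ with $\nabla g(x_0)\ne0$. For an objective $F$, consider three flows on a fixed interval $[t_0,T]$, each with $X(t_0)=x_0$:

- **(G)** $\dot X+\nabla F(X)=0$, with $t_0=0$.
- **(N)** $\ddot X+\frac3t\dot X+\nabla F(X)=0$, with $t_0=0$ and $\dot X(0)=0$.
- **(N+)** The equation in (N), with $t_0>0$ and a fixed $\dot X(t_0)=v_0\neq0$.

The first two are the flows in Wang (2017). Write $X^n$, $X_h$ and $X$ for the solutions with $F=L_n$, $g_h$ and $g$, respectively, and set
$$\Delta_n=X^n-X_h,\qquad H(t)=\nabla^2g(X(t)).$$

Let $w(t)=1$ for (G), and $w(t)=\sqrt t$ for (N) and (N+). For a continuous function $I$ with $I(t_0)=0$, let $V=\mathcal SI$ solve, with zero initial data,
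$$\dot V+HV+\dot I=0\qquad\text{or}\qquad \ddot V+\tfrac3t\dot V+HV+\dot I/w=0 \tag{2.1}$$
in the plain and accelerated cases, respectively. Precisely, $V(t_0)=0$ and
$$V(t)=-\int_0^tHV\,ds-I(t)\qquad\text{or}\qquad \dot V(t)=-\frac1{t^3}\int_{t_0}^ts^3HV\,ds-\frac1{t^3}\int_{t_0}^ts^{5/2}\,dI(s). \tag{2.2}$$
These are Wang's linear equations, with the forcing written in integrated form.

**Proposition 2.1.** *For any smooth loss, suppose that $|\nabla g_h|\le M$ and that $\nabla g_h$ is $L$-Lipschitz. Then the flow (G) satisfies*
$$M(1+2LT)\,\|\Delta_n\|\ \ge\ \int_0^T|\xi(X^n(t))|^2dt-2\,\|(L_n-g_h)(X^n)\| .$$

**Remark 2.1.** A gradient flow is slow where the noise opposes it and fast where the noise helps it. It therefore spends more time in opposing noise, which produces a bias of the order of the noise variance. Under momentum the speed responds only to the integral of the noise, which is much smaller.

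## 3 Gradient descent for the smoothed zero-one loss

Let $U=(Y,A,W)$, with a label $Y\in\{-1,1\}$ and covariates $A\in\mathbb R^p$ and $W\in\mathbb R$. Up to a term free of $\theta$, the error of the classifier $\operatorname{sign}(W-A'\theta)$ is $\ell_0(\theta;U)=Y1\{A'\theta>W\}$. Its smoothed version is
$$\ell_h(\theta;U)=Y\,\Phi\big((A'\theta-W)/h\big),$$
where $\Phi$ is the distribution function of a smooth density $K$ supported in $[-1,1]$. We use two conditions.

**B1.** $A$ is bounded. Given $(Y,A)$, the variable $W$ has a density $f(\cdot\mid Y,A)$ which, with its first two derivatives, is bounded by a constant.

**B2.** $\dot X\ne0$ on $(t_0,T]$, and for some $c>0$, almost surely $|A'\dot X(t)|\ge c|\dot X(t)|$ for all $t\in[t_0,T]$.

Write $f_\theta=f(A'\theta\mid Y,A)$, so that $\nabla g(\theta)=E[YAf_\theta]$. Condition B2 says that the path is not tangent to the hyperplanes where the loss jumps. For a finite design with $A'\nabla g(x_0)\neq0$, it holds for (G) and (N) on any interval ending before the first tangency. It also holds for continuous covariates when the motion of an intercept dominates that of the slopes.

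Under B2, let $I$ be the centered continuous Gaussian process with
$$E[I(s)I(t)']=\int_{t_0}^{s\wedge t}w^2(u)\,E\Big[\frac{AA'f_{X(u)}}{|A'\dot X(u)|}\Big]du-\mu(s)\mu(t)',\qquad \mu(t)=\int_{t_0}^tw\,\nabla g(X)\,du, \tag{3.1}$$
and put $V=\mathcal SI$.

### 3.1 Plain gradient descent

The lower bound does not need B2.

**Theorem 3.1.** *Assume B1.*

*(i) If $1/2<\alpha<1$, there is $c>0$ such that the flow (G) satisfies $P(\|\Delta_n\|\ge c/(nh))\to1$.*

*(ii) If $\alpha\ge1$, then with probability bounded away from zero the sample flows (G) and (N) never leave $x_0$.*

Under B2 the error can be identified. Define
$$b(\theta)=\Big(\int K^2\Big)E\Big[\frac{A|A|^2f_\theta}{A'\nabla g(\theta)}\Big],\qquad \dot D+HD=b(X),\quad D(0)=0 .$$
Since $\nabla g(x_0)'b(x_0)>0$, the function $D$ is not identically zero.

**Theorem 3.2.** *Assume B1 and B2 for the flow (G).*

*(i) If $\alpha<1/2$, then $\sqrt n\,\Delta_n\Rightarrow V$.*

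*(ii) If $\alpha=1/2$, then $\sqrt n\,\Delta_n\Rightarrow V+D$.*

*(iii) If $1/2<\alpha<1$, then $\|nh\,\Delta_n-D\|\to0$ in probability.*

### 3.2 Accelerated gradient descent

**Theorem 3.3.** *Assume B1 and B2 for the flow in question.*

*(i) For (N), $\sqrt n\,\Delta_n\Rightarrow V$ if and only if $\alpha<1$.*

*(ii) For (N+), $\sqrt n\,\Delta_n\Rightarrow V$ for every positive sequence $h=h_n\to0$.*

**Remark 3.1.** The gradient covariance of one observation has size $1/h$. On the power scale, the GF-CLT therefore tolerates a gradient covariance below $\sqrt n$, and the LF-CLT tolerates one below $n$. Part (ii) shows that the second restriction comes only from starting at rest. When $h=o(n^{-1/2})$, one may center at the flow $X$ of the unsmoothed misclassification risk, since $\|X_h-X\|=O(h)$.

For finite designs, the advantage of acceleration survives tangencies.

**Theorem 3.4.** *Assume B1 and $\alpha<1$, and consider (N). Suppose that $A$ takes finitely many values $a$, and that for each of them $a'\dot X$ and $a'\ddot X$ have no common zero in $[0,T]$. Then $\|\Delta_n\|=O_P(n^{-1/2}\log^2n)$.*

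**Remark 3.2.** If $p=1$ and $A=1$, the condition on zeros holds for every $T$, because a common zero would force $X$ to be constant. We do not determine the accelerated rate for continuous designs with tangencies. All our results concern the flows, and we make no claim about particular step sizes.

## 4 Gradient descent for the kernel loss via stochastic differential equations

Now let $U\in\mathbb R^p$ and
$$\ell_h(\theta;U)=-h^{-p}K\big((\theta-U)/h\big),$$
where $K$ is a smooth radial density supported in the unit ball. Then $-L_n$ is a kernel density estimate.

**C1.** $p\ge2$, and $U$ has a density $f$ with bounded derivatives of orders zero to three. Thus $g=-f$.

**C2.** $X$ is one-to-one on $[t_0,T]$, and $\dot X\ne0$ on $(t_0,T]$.

Condition C2 always holds for (G). For the accelerated flows it holds until the path first stops or meets itself. Put
$$\eta=(nh^{p+2})^{-1/2},\qquad \varepsilon=(nh^{p+1})^{-1/2},\qquad \sigma^2(t)=\frac{c_Kf(X)}{|\dot X|}\Big(\mathbf I_p-\frac{\dot X\dot X'}{|\dot X|^2}\Big),$$
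where $c_K=\int_{\mathbb R^{p-1}}\big(\int\partial_2K\,dy_1\big)^2dy_2\cdots dy_p$. In this section $V=\mathcal S\big(\int_{t_0}^\cdot w\sigma\,dB\big)$ for a standard Brownian motion $B$. That is,
$$dV=-HV\,dt-\sigma\,dB\qquad\text{or}\qquad\ddot V+\tfrac3t\dot V+HV+\sigma\dot B=0 . \tag{4.1}$$

**Theorem 4.1.** *Assume C1 and consider (G).*

*(i) If $\alpha<1/(p+3)$, then $\Delta_n/\varepsilon\Rightarrow V$.*

*(ii) If $1/(p+3)\le\alpha<1/(p+2)$, then $\Delta_n/\varepsilon$ has no centered Gaussian limit. Moreover, $P(\|\Delta_n\|\ge c\eta^2)\to1$ for some $c>0$, and $\|\Delta_n\|=O_P(\eta^2\log^3n)$.*

*(iii) If $\alpha\ge1/(p+2)$, then with probability bounded away from zero $X^n$ stays within $2h$ of $x_0$ forever.*

**Theorem 4.2.** *Assume C1 and C2.*

*(i) For (N), $\Delta_n/\varepsilon\Rightarrow V$ if $\alpha<1/(p+2)$. Otherwise the conclusion of Theorem 4.1(iii) holds.*

*(ii) For (N+), $\Delta_n/\varepsilon\Rightarrow V$ for every $\alpha<1/(p+1)$, that is, whenever $\varepsilon\to0$.*

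**Remark 4.1.** Equations (4.1) have the form found for mini-batch algorithms in Wang (2017, Theorems 4.2 and 4.5). Here the white noise arises because the path keeps meeting new observations. For $1/(p+2)<\alpha<1/(p+1)$, the empirical gradient has standard deviation of order $\eta\to\infty$ wherever $f>0$. The flow (N+) driven by it is nevertheless consistent and asymptotically Gaussian.

## 5 An example

Let $p=1$ and $A=1$. Let the two labels be equally likely, with $W\mid Y\sim N(Y,1)$. If $\phi$ is the standard normal density, then
$$\nabla g(\theta)=\tfrac12\{\phi(\theta-1)-\phi(\theta+1)\},\qquad b(\theta)=\Big(\int K^2\Big)\coth\theta .$$
Take $x_0>0$ and $h=n^{-3/4}$. The empirical risk is uniformly root-$n$ consistent, and its gradient is uniformly consistent on compact sets. Yet on every fixed horizon the gradient flow has error of exact order $n^{-1/4}$, by Theorem 3.2. The accelerated flow on the same data has error $O_P(n^{-1/2}\log^2n)$, by Theorem 3.4.

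For small $x_0$, the risk $g$ is strongly convex on an interval containing both population paths. The gap is thus caused by the roughness of the sample loss.

## 6 Appendix: Proofs

**Convention 1.** The constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. We write $\lambda=\log n$ and $\gamma=X^n$. Flows are continued slightly beyond $T$ when needed. $\Theta$ is a fixed closed ball containing the unit neighborhood of the path of $X$.

**Convention 2.** For the zero-one loss, set $\eta=(nh)^{-1/2}$ and $q=h$. For the kernel loss, $\eta$ is as in Section 4 and $q=h^p$.

**Convention 3.** A *Poisson sample* is a Poisson process $\Pi$ with intensity $nP$. For it, $P_n$ means $n^{-1}\sum_{u\in\Pi}\delta_u$. It has exactly $n$ points with probability at least $c/\sqrt n$. Hence probability bounds transfer to the i.i.d. sample at the cost of a factor $C\sqrt n$.

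### 6.1 Preliminary lemmas

Define $I_n(t)=\int_{t_0}^tw(s)\,\xi(\gamma(s))\,ds$.

**Lemma 6.1.** *(a) $\sup_{s\le t}|\Delta_n(s)|\le C\sup_{s\le t}|I_n(s)|$. For (N+), the same bound holds for $\dot\Delta_n$.*

*(b) If $r_n\to0$ and $I_n/r_n\Rightarrow I$, then $\Delta_n/r_n\Rightarrow\mathcal SI$.*

*(c) Suppose that $|\xi(\gamma)|\le\beta$ on $[t_0,t]$. Then $|\dot\Delta_n(t)|\le C\beta$ for (G). For (N) and (N+), $|\dot\Delta_n(t)|\le C\beta t$ and $|\ddot\Delta_n(t)|\le C\beta$. The same bounds hold for $X_h-X$ with $\beta=Ch$.*

*Proof.* The function $\Delta_n$ satisfies (2.2) with $I_n$ in place of $I$, and with the bounded matrix $H_n=\int_0^1\nabla^2g_h(X_h+u\Delta_n)\,du$ in place of $H$. Integration by parts gives
$$\Big|t^{-3}\int_{t_0}^ts^{5/2}dI_n\Big|\le2t^{-1/2}\sup_{s\le t}|I_n(s)|,$$
and $t^{-1/2}$ is integrable. Gronwall's inequality proves (a).

In (c), the forcing terms in (2.2) are at most $\beta t$. Gronwall's inequality and the differential equations give the bounds. For $X_h-X$, replace $\xi$ by $\nabla g_h-\nabla g$.

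Finally, $\|H_n-H\|\le C(h+\|\Delta_n\|)$. Thus $\|\Delta_n-\mathcal SI_n\|\le C(h+\|\Delta_n\|)\|\Delta_n\|$, which proves (b). ∎

**Lemma 6.2.** *Suppose that $nq$ grows as a positive power of $n$. For either kind of sample, w.h.p. $|\xi|\le\lambda\eta$ and $|\nabla\xi|\le\lambda\eta/h$ on $\Theta$. For the kernel loss, also $|L_n-g_h|\le\lambda h\eta$ on $\Theta$ w.h.p. For a Poisson sample, $E|\xi(\theta)|^4\le C\eta^4$.*

*Proof.* At a fixed $\theta$, the functions $\nabla\ell_h$ and $h\nabla^2\ell_h$ are bounded by $C\eta\sqrt{n/q}$ and vanish outside a set of probability at most $Cq$. For the kernel loss this also holds for $\ell_h/h$. Bernstein's inequality bounds the probability of a deviation exceeding $\lambda\eta/2$ by $Ce^{-c\lambda^2}$.

Take a union bound over a grid of polynomially small mesh. The bounds extend to $\Theta$ because the next derivatives are w.h.p. bounded by a power of $n$. The cumulant formula for Poisson integrals gives $E|\xi|^4\le C\eta^4(1+1/(nq))$. ∎

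When $\eta\to0$, the two lemmas and a first-exit argument show that the flows (G) and (N) stay in $\Theta$ w.h.p., with
$$\|\dot\gamma-\dot X\|\le C(\lambda\eta+h)\ \text{ for (G)},\qquad \|(\dot\gamma-\dot X)/t\|+\|\ddot\gamma-\ddot X\|\le C(\lambda\eta+h)\ \text{ for (N)}. \tag{6.1}$$
For (N), we also have $\dot X(t)/t\to-\nabla g(x_0)/4$ as $t\to0$. Hence $ct\le|\dot X(t)|\le Ct$ under B2 or C2. Under either condition, $w^2/|\dot X|$ is bounded for all three flows.

**Lemma 6.3.** *Consider (G), and suppose that $\eta\to0$.*

*(a) In both models, $\int_0^T|\xi(\gamma)|^2dt\ge c\eta^2$ w.h.p.*

*(b) Under B1 and B2, define $\Xi(\theta)=(P_n-P)\big[A\,\nabla\ell_h(\theta)'/(A'\nabla g_h(\theta))\big]$ near the path of $X$. Then, uniformly in $t\le T$,*
$$\int_0^t\Xi(\gamma)\xi(\gamma)\,ds=\eta^2\int_0^tb(X)\,ds+o_P(\eta^2).$$

*Proof.* Let $Q$ denote $|\xi|^2$ or $\Xi\xi$. The proof of Lemma 6.2 applies to $\Xi$ as well. Thus w.h.p. $|Q|\le\lambda^2\eta^2$ and $|\nabla Q|\le2\lambda^2\eta^2/h$ near the path.

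Choose $m=\lfloor n^\kappa\rfloor$ with $\kappa>0$ so small that $m^2\lambda^3(\eta+h)\to0$. For a large constant $a$, put
$$\theta_j=\theta-jah\nabla g_h(\theta),\qquad \bar Q(\theta)=\frac1m\sum_{j=0}^{m-1}Q(\theta_j).$$
If $\theta=\gamma(s)$, then $\gamma(s+jah)=\theta_j+O(mh(\lambda\eta+mh))$. Also, shifting the range of integration by $jah$ changes $\int Q(\gamma)$ by $O(mh\lambda^2\eta^2)$. Therefore, uniformly in $t$,
$$\int_0^tQ(\gamma)\,ds=\int_0^t\bar Q(\gamma)\,ds+o_P(\eta^2). \tag{6.2}$$

It remains to control $\bar Q$ uniformly. It suffices to do so at each fixed $\theta$, for a Poisson sample, with failure probability $e^{-n^c}$. Convention 3, a polynomial grid and the bound on $\nabla Q$ then give the uniform statement.

(a) Let $e=\nabla g(x_0)/|\nabla g(x_0)|$, and let $\theta$ lie in a small ball about $x_0$.

For the zero-one loss, $E[YA'e\,f_{x_0}]>0$. So there is $c_0>0$ such that $E[(A'e)^2f_\theta1\{|A'e|\ge c_0\}]\ge c$ on that ball. Condition on the observations with $|A'e|<c_0$. The remaining ones have $|A'\nabla g_h(\theta)|\ge c$, so for large $a$ each affects at most one of the variables $\xi(\theta_j)$. These variables are therefore conditionally independent, and each $e'\xi(\theta_j)$ has conditional variance at least $c\eta^2$.

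For the kernel loss the same holds without conditioning. The balls of radius $h$ about the $\theta_j$ are disjoint, and $f(x_0)>0$ because $\nabla f(x_0)\ne0$.

In both cases the Berry–Esseen error is $O((nq)^{-1/2})$. Hence, for small $c$, each event $\{|\xi(\theta_j)|\ge c\eta\}$ has conditional probability at least $1/2$, whatever the conditional mean. By Hoeffding's inequality, $\bar Q(\theta)\ge c^2\eta^2/4$ except with probability $e^{-m/8}$. Apply (6.2) on an initial interval during which the path stays in the ball.

(b) Under B2, every observation affects at most one $\theta_j$, so the $Q(\theta_j)$ are independent. The covariance formula for Poisson integrals gives
$$EQ(\theta_j)=\frac1{nh^2}E\Big[K^2\Big(\frac{A'\theta_j-W}h\Big)\frac{A|A|^2}{A'\nabla g_h(\theta_j)}\Big]=\eta^2\{b(\theta)+o(1)\}.$$
Since $E|Q|^2\le C\eta^4$, truncation at $\lambda^2\eta^2$ changes this mean by $o(\eta^2)$. W.h.p. the truncation changes no value of $Q$. Hoeffding's inequality bounds the probability that the truncated average deviates from its mean by $\eta^2/\lambda$ by $Ce^{-cm/\lambda^6}$. Now use (6.2) and $\|\gamma-X\|=o_P(1)$. ∎

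### 6.2 Proofs of Proposition 2.1 and Theorem 3.1

Let $r=L_n-g_h$ and $G=\nabla g_h$. Along (G),
$$\frac d{dt}(g_h-r)(\gamma)=-(G-\xi)'(G+\xi)=|\xi|^2-|G|^2,\qquad \frac d{dt}g_h(X_h)=-|G(X_h)|^2 .$$
Integrating and subtracting gives
$$\int_0^T|\xi(\gamma)|^2dt+r(\gamma(T))-r(x_0)=g_h(\gamma(T))-g_h(X_h(T))+\int_0^T\big\{|G(\gamma)|^2-|G(X_h)|^2\big\}dt . \tag{6.3}$$
The right side is at most $M(1+2LT)\|\Delta_n\|$. This proves Proposition 2.1.

The functions $\Phi((A'\theta-W)/h)$, indexed by $\theta$ and $h$, are a monotone transform of a subset of a finite-dimensional vector space. They form a VC-subgraph class, as do the indicators with $h=0$. Hence $\sup|r|=O_P(n^{-1/2})$. For $1/2<\alpha<1$ this is $o_P(\eta^2)$, and Lemma 6.3(a) proves Theorem 3.1(i).

For (ii), with probability at least $(1-Ch)^n$ no observation has $|A_i'x_0-W_i|\le h$. In that event $\nabla L_n(x_0)=0$, and both flows are constant. ∎

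### 6.3 Proofs of Theorems 3.2 and 3.3

For a velocity $v$ with $|A'v|$ bounded away from zero, define the corrector
$$\chi(\theta,v)=(P_n-P)\Big[\{\ell_h(\theta)-\ell_h(x_0)\}\frac A{A'v}\Big].$$
Since $\nabla\ell_h$ is parallel to $A$, we have $\partial_\theta\chi(\theta,v)\,v=\xi(\theta)$. For any $C^1$ function $v(s)$ taking such values, the chain rule gives
$$I_n(t)-I_n(t_1)=\Lambda_n(t)-\int_{t_1}^tw\,\partial_\theta\chi\,(\dot\gamma-v)\,ds, \tag{6.4}$$
where $\chi$ and its derivatives are evaluated at $(\gamma(s),v(s))$, and
$$\Lambda_n(t)=\big[w\chi\big]_{t_1}^t-\int_{t_1}^t\dot w\,\chi\,ds-\int_{t_1}^tw\,\partial_v\chi\,\dot v\,ds .$$
The term $\Lambda_n$ involves no derivative of the loss.

Let $\mathcal V=\{v:|v|\le1/c_1,\ |A'v|\ge c_1\text{ a.s.}\}$, with $c_1>0$ small. On $\mathcal V$, the factors $A/(A'v)$ and $AA'/(A'v)^2$ are bounded and Lipschitz in $v$. The functions defining $\chi$ and $\partial_v\chi$, indexed by $(\theta,v,h)\in\Theta\times\mathcal V\times[0,1]$, thus form bounded classes with polynomial uniform covering numbers.

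We use two standard facts about classes whose uniform covering numbers are polynomial relative to a square integrable envelope $F$. They are Donsker, and the expected supremum of $\mathbb G_n=\sqrt n(P_n-P)$ over them is at most $C\|F\|_{L^2(P)}$ (van der Vaart and Wellner (1996, Theorems 2.5.2 and 2.14.1)). In particular,
$$\sup_{\Theta\times\mathcal V}\big(|\chi|+|\partial_v\chi|\big)=O_P(n^{-1/2}). \tag{6.5}$$

Let $\tau(U)$ be the time at which $A'X(t)=W$, with $\tau=\infty$ if there is none in $(t_0,T]$. It is unique by B2. Put
$$\varphi_t(U)=\frac{YA\,w(\tau)}{|A'\dot X(\tau)|}\,1\{\tau\le t\}.$$
The substitution $W=A'X(u)$ shows that $P\varphi_t=\mu(t)$ and that the covariance of $\varphi$ is (3.1). The class $\{\varphi_t\}$ is a fixed square integrable function times nested indicators. Hence $\mathbb G_n\varphi_\cdot\Rightarrow I$.

**Lemma 6.4.** *Fix $t_1$ with $\dot X\ne0$ on $[t_1,T]$. Suppose that $h\to0$, that $(\gamma,v)\to(X,\dot X)$ uniformly on $[t_1,T]$ in probability, and that $\int_{t_1}^T|\dot v|=O_P(1)$. Then, uniformly in $t$,*
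$$\sqrt n\,\Lambda_n(t)=\mathbb G_n(\varphi_t-\varphi_{t_1})+o_P(1).$$

*Proof.* We have $P|\ell_h(\theta)-\ell_0(\vartheta)|^2\le C(h+|\theta-\vartheta|)$. By asymptotic equicontinuity, we may replace $\sqrt n\chi$ and $\sqrt n\,\partial_v\chi$ by their versions with $h=0$ evaluated at $(X,\dot X)$. The resulting error in $\sqrt n\Lambda_n$ is $o_P(1)$, because $\int|\dot v|=O_P(1)$.

Let $Z_n(s)$ be this version of $\sqrt n\,w\,\partial_v\chi$. It is bounded in probability and asymptotically equicontinuous in $s$. Approximate it by a step function on $k$ equal intervals, with uniform error $\omega_{n,k}$. Then
$$\sup_t\Big|\int_{t_1}^tZ_n\,d(v-\dot X)\Big|\le\omega_{n,k}\int_{t_1}^T|\dot v-\ddot X|\,ds+2k\|Z_n\|\,\|v-\dot X\| .$$
Letting $n\to\infty$ and then $k\to\infty$ shows that we may also replace $\dot v$ by $\ddot X$.

Undoing the integration by parts, the resulting expression is
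$$\mathbb G_n\int_{t_1}^t\frac{wA}{A'\dot X}\,d_s\ell_0(X(s);U).$$
The function $s\mapsto\ell_0(X(s);U)$ is constant except for a jump of size $Y\operatorname{sign}(A'\dot X)$ at $\tau$. So the inner integral equals $\varphi_t-\varphi_{t_1}$, up to the convention at the jump time. That convention changes $\mathbb G_n$ by $O(n^{-1/2})$, since the finite crossing times are almost surely distinct. ∎

**Proof of Theorem 3.2.** Take $t_1=0$ and $v=-\nabla g_h(\gamma)$. Lemma 6.4 applies by (6.1). Here $\dot\gamma-v=-\xi$ and $\partial_\theta\chi=-\Xi$. Equation (6.4) and Lemma 6.3(b) give, uniformly in $t$,
$$I_n(t)=n^{-1/2}\,\mathbb G_n\varphi_t-\frac1{nh}\int_0^tb(X)\,ds+o_P\Big(n^{-1/2}+\frac1{nh}\Big).$$
Since $D=\mathcal S\big(-\int_0^\cdot b(X)\big)$, Lemma 6.1(b) proves all three cases. ∎

**Proof of Theorem 3.3(ii).** Take $t_1=t_0$ and $v=\dot\gamma$, so that the last term of (6.4) vanishes. Let $T_n\le T$ be the first time that $(\gamma,\dot\gamma)$ is at a small fixed distance from $(X,\dot X)$, with $T_n=T$ if this never happens.

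Up to $T_n$ we have $\gamma\in\Theta$ and $\dot\gamma\in\mathcal V$. Each $A_i'\gamma$ is then monotone with speed at least $c_1$. Consequently, for every $h>0$,
$$\int_{t_0}^{T_n}|\nabla\ell_h(\gamma;U_i)|\,dt\le|A_i|/c_1 .$$
The differential equation now gives $\int_{t_0}^{T_n}|\ddot\gamma|\le C$.

By (6.4) and (6.5), $\sup_{t\le T_n}|I_n|=O_P(n^{-1/2})$. Lemma 6.1 shows that $(\gamma,\dot\gamma)-(X,\dot X)=O_P(n^{-1/2}+h)$ on $[t_0,T_n]$. Hence $T_n=T$ w.h.p., and Lemmas 6.4 and 6.1(b) finish the proof. ∎

**Proof of Theorem 3.3(i).** Necessity follows from Theorem 3.1(ii). Let $\alpha<1$ and take $v=\dot\gamma$. By (6.1), Lemma 6.4 applies for each fixed $t_1>0$. It remains to control $[0,t_1]$.

For $\rho\ge h$, the functions defining $\chi$ and $\partial_v\chi$ with $|\theta-x_0|\le\rho$ and $v\in\mathcal V$ have envelope $C1\{|A'x_0-W|\le C\rho\}$. Its $L^2$ norm is at most $C\sqrt\rho$. The differences $\ell_h(\theta)-\ell_h(x_0)$ form a VC-subgraph class, so the covering numbers relative to this envelope are polynomial, uniformly in $\rho$ and $h$. Summing the maximal inequality over dyadic $\rho$ gives a variable $M_n=O_P(1)$ with
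$$|\chi|+|\partial_v\chi|\le M_nn^{-1/2}(|\theta-x_0|+h)^{3/8}\quad\text{on }\Theta\times\mathcal V .$$

By (6.1), w.h.p. $\dot\gamma(s)/s\in\mathcal V$, $|\gamma(s)-x_0|\le Cs^2$ and $|\ddot\gamma|\le C$. Homogeneity in $v$ then gives, along the path and for $s\ge\sqrt h$,
$$\sqrt n\,|\chi|\le CM_ns^{-1/4},\qquad\sqrt n\,|\partial_v\chi|\le CM_ns^{-5/4}.$$
Use (6.4) on $[\sqrt h,t_1]$ and the bound $|\xi|\le\lambda\eta$ on $[0,\sqrt h]$. We obtain
$$\sqrt n\sup_{t\le t_1}|I_n(t)|\le CM_nt_1^{1/4}+\lambda h^{1/4}.$$
Letting $n\to\infty$ and then $t_1\to0$ proves $\sqrt nI_n\Rightarrow I$. Apply Lemma 6.1(b). ∎

### 6.4 Proof of Theorem 3.4

For each value $a$ of $A$, put $R_a(x)=(P_n-P)[Y1\{A=a\}\Phi((x-W)/h)]$. Then $\xi(\theta)=\sum_aa\,\partial R_a(a'\theta)$. As in Lemma 6.2, w.h.p. on any fixed bounded interval,
$$|\partial R_a|\le\lambda\eta,\qquad|R_a(x)-R_a(y)|\le\lambda\sqrt{|x-y|/n}.$$
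The second bound follows from the first if $|x-y|\le h$. Otherwise it follows from Bernstein's inequality with variance at most $C|x-y|$.

Let $u=a'\gamma$. By (6.1), $u\to a'X$ in $C^2$ in probability. The zeros of $a'\dot X$, including $t=0$, are simple and finite in number. W.h.p., on a fixed neighborhood of each there is a zero $t_*$ of $\dot u$ with
$$|\dot u(t)|\ge c|t-t_*|,\qquad|u(t)-u(t_*)|\le C|t-t_*|^2 .$$

The times with $|t-t_*|\le\sqrt h$ contribute at most $2\lambda\eta\sqrt h=2\lambda n^{-1/2}$ to $\int\partial R_a(u)\,dt$. On the rest of the neighborhood, use
$$\int\partial R_a(u)\,dt=\Big[\frac{R_a(u)-R_a(u(t_*))}{\dot u}\Big]+\int\frac{\{R_a(u)-R_a(u(t_*))\}\,\ddot u}{\dot u^2}\,dt .$$
This is at most $C\lambda n^{-1/2}\big(1+\int_{\sqrt h}^1ds/s\big)$ in absolute value. Outside these neighborhoods $|\dot u|\ge c$, and the same formula gives $C\lambda n^{-1/2}$.

Thus $\sup_t|\int_0^t\xi(\gamma)|\le C\lambda^2n^{-1/2}$ w.h.p. Since $w$ has bounded variation, the same holds for $\|I_n\|$. Apply Lemma 6.1(a). ∎

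### 6.5 Proofs of Theorems 4.1 and 4.2

**Lemma 6.5.** *Assume C1 and C2. Let $\alpha<1/(p+2)$ for (G) and (N), and $\alpha<1/(p+1)$ for (N+). On a suitable probability space, $I_n=\varepsilon M_n+E_n$, where $M_n\Rightarrow\int_{t_0}^\cdot w\sigma\,dB$. For (N) and (N+), $\|E_n\|=o_P(\varepsilon)$. For (G), $\|E_n\|=o_P(\varepsilon)+O_P(\lambda^3\eta^2)$.*

*Proof.* We first use a Poisson sample. Note that $\varepsilon=\eta\sqrt h$. Set $\rho=\lambda^{-2}$ and
$$T_n=\inf\{t>t_0:|\dot\gamma(t)-\dot X(t)|>\rho|\dot X(t)|\}\wedge T .$$

*Step 1: blocks.* By the *length* of a time interval we mean the arc length of $X$ over it. The path of $X$ is a simple arc with a continuous unit tangent. So each chord is at least $c_X$ times the corresponding length, for some $c_X>0$. Put $a=4/c_X$.

Discard an initial interval of length $h^{4/5}$. Divide the rest into blocks $J_k$ whose lengths alternate between $\lambda h$ (long) and $ah$ (short). Let $s_k$ be the time at length $ah$ before the start of $J_k$.

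From $s_k$ to the end of $J_k$ we have $|\dot X|\ge ch^{2/5}$. This stretch has duration at most $C\lambda h/|\dot X|$, and $\dot X$ changes on it by a relative amount $O(\lambda h^{1/5})$.

Over any interval of length $l$ we have $\int w\,dt\le Cl^{3/4}$. Up to time $T_n$, the initial interval and any incomplete block therefore contribute $O_P(\lambda\eta h^{3/5})=o_P(\varepsilon)$ to $I_n$.

*Step 2: prediction.* For $t\ge s_k$ define
$$\hat\gamma_k(t)=X_h(t)+\Delta_n(s_k)\ \text{ for (G)},\qquad\hat\gamma_k(t)=X_h(t)+\Delta_n(s_k)+(t-s_k)\dot\Delta_n(s_k)\ \text{ otherwise}.$$
Let $\hat\gamma=\hat\gamma_k$ on $J_k$. Up to time $T_n$, Lemmas 6.1(c) and 6.2 give, w.h.p.,
$$|\gamma-\hat\gamma|\le C\lambda\eta\cdot\lambda h\ \text{ for (G)},\qquad|\gamma-\hat\gamma|\le C\lambda\eta\,(\lambda h/|\dot X|)^2\ \text{ otherwise}.$$
Multiply by the Lipschitz constant $\lambda\eta/h$ of $\xi$. Replacing $\gamma$ by $\hat\gamma$ in $I_n$ then costs at most $C\lambda^3\eta^2$ for (G).

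For the accelerated flows it costs at most $C\lambda^4\varepsilon^2\int w|\dot X|^{-2}dt$, the integral being over the blocks. For (N+) the integral is bounded. For (N) it is $O(h^{-1/5})$, so the cost is $O(\varepsilon\lambda^4\eta h^{3/10})$. In both cases the cost is $o(\varepsilon)$.

*Step 3: the predicted path meets new observations.* Let $S_t$ be the closed $h$-neighborhood of the paths $\gamma$ and $\hat\gamma$ up to time $t$. By uniqueness for the differential equation, the event $\{S_t\subset\mathcal C\}$ is determined by $\Pi\cap\mathcal C$ for every compact $\mathcal C$. That is, $S_t$ is a stopping set.

Let $\mathcal F_t$ be generated by $S_t$ and $\Pi\cap S_t$. These $\sigma$-fields increase, and $\mathcal F_t$ determines $\gamma$ up to time $t$. The strong Markov property of Poisson processes states that, given $\mathcal F_t$, the points outside $S_t$ form a Poisson process with the original intensity (Rozanov (1982), Zuyev (1999)).

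On the event $\Omega_k=\{T_n\ge s_k\}\in\mathcal F_{s_k}$, the velocity of $\hat\gamma_k$ is within $3\rho|\dot X|$ of $\dot X$ until the end of $J_k$. Also $|\hat\gamma-\gamma|\le C\rho\lambda h\le h$ before $s_k$, so $S_{s_k}$ lies within $2h$ of $\gamma([t_0,s_k])$. For $r\le s_k$ and $t\in J_k$, the chord bound gives
$$|\hat\gamma_k(t)-\gamma(r)|\ge(c_X-3\rho)\,ah>3h .$$
Thus $\xi(\hat\gamma_k(t))$ involves only observations outside $S_{s_k}$. It follows that
$$\zeta_k=1_{\Omega_k}\int_{J_k}w\,\xi(\hat\gamma_k)\,dt$$
satisfies $E[\zeta_k\mid\mathcal F_{s_k}]=0$. Moreover, $\zeta_k$ is $\mathcal F_{s_{k+2}}$-measurable. The long blocks and the short blocks therefore each give a martingale difference sequence.

*Step 4: variances.* On $\Omega_k$, the conditional covariance of $\zeta_k$ is
$$\eta^2\iint_{J_k^2}w(s)w(t)\int\nabla K(y)\,\nabla K\Big(y+\frac{\hat\gamma_k(t)-\hat\gamma_k(s)}h\Big)'f(\hat\gamma_k(s)-hy)\,dy\,ds\,dt .$$
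The integrand vanishes unless $|t-s|\le3h/|\dot X(s)|$. In that range, the shift inside $\nabla K$ is $(t-s)\dot X(s)/h+O(\rho)$. The density factor is $f(X(s))+O(\rho)$, and $w(t)/w(s)\to1$. For a unit vector $e$, radial symmetry gives
$$\int_{\mathbb R}\int\nabla K(y)\nabla K(y+ue)'\,dy\,du=c_K(\mathbf I_p-ee').$$

Recall that $w^2/|\dot X|$ is bounded. The conditional covariance for a long block is therefore $\varepsilon^2\int_{J_k}\{w^2\sigma^2+o(1)\}\,dt$, uniformly in $k$, with end effects of relative size $O(1/\lambda)$. For a short block it is at most $C\varepsilon^2$ times the duration. The short blocks have total duration $O(1/\lambda)$. By Doob's inequality, the partial sums are uniformly $O_P(\varepsilon)$ over long blocks and $o_P(\varepsilon)$ over short blocks.

*Step 5: the limit.* We claim that $T_n=T$ w.h.p. For (G) and (N) this follows from (6.1). For (N+), Steps 1–4 give $\sup_{t\le T_n}|I_n|=O_P(\varepsilon)$. By Lemma 6.1, $|\dot\gamma-\dot X|=O_P(\varepsilon+h)=o_P(\rho)$ up to $T_n$, which proves the claim.

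Let $\varepsilon M_n(t)$ be the sum of $\zeta_k$ over the long blocks completed by time $t$. Since all the events $\Omega_k$ occur w.h.p., the predictable covariance of $M_n(t)$ converges in probability to $\int_{t_0}^tw^2\sigma^2$. Step 3, Lemma 6.2 and Minkowski's inequality give
$$\varepsilon^{-4}\sum_kE|\zeta_k|^4\le Ch^{-2}\sum_k\Big(\int_{J_k}w\Big)^4\le Ch^{-2}(\lambda h)^{9/4}\to0 .$$
Convergence of the predictable covariance and this Lyapunov condition imply $M_n\Rightarrow\int w\sigma\,dB$ (Jacod and Shiryaev (2003, Theorem VIII.3.33)).

*Step 6: the i.i.d. sample.* When $T_n=T$, the flow uses only observations in a deterministic tube of radius $C\rho$ about the path of $X$. Since $p\ge2$, the probability $\pi_n$ of this tube tends to zero. The total variation distance between $\mathrm{Bin}(n,\pi_n)$ and $\mathrm{Poisson}(n\pi_n)$ is at most $\pi_n$ (Barbour and Hall (1984)). The two samples can thus be coupled to agree in the tube w.h.p., and then their flows and the processes $I_n$ coincide. ∎

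**The limit theorems and the upper bound.** Lemmas 6.5 and 6.1 give the convergence statements in Theorem 4.2. For (G), note that $\eta^2/\varepsilon=(nh^{p+3})^{-1/2}$. If $\alpha<1/(p+3)$, then $\lambda^3\eta^2=o(\varepsilon)$, which proves Theorem 4.1(i). In the range of Theorem 4.1(ii) we have $\varepsilon\le\eta^2$, which gives the stated upper bound.

**The lower bound in Theorem 4.1(ii).** Here $\eta\ge\sqrt h$, so $\sup_\Theta|L_n-g_h|\le\lambda h\eta=o(\eta^2)$ w.h.p. By Lemma 6.3(a), the left side of (6.3) is at least $c\eta^2\ge c\varepsilon$ w.h.p. This proves the lower bound on $\|\Delta_n\|$.

Suppose that $\Delta_n/\varepsilon$ had a centered Gaussian limit $\tilde V$. Dividing (6.3) by $\varepsilon$ and passing to the limit would give
$$\nabla g(X(T))'\tilde V(T)+2\int_0^T\nabla g(X)'H\tilde V\,dt\ge c\quad\text{almost surely}.$$
The left side is a centered Gaussian variable, so this is impossible.

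**Trapping for $\alpha\ge1/(p+2)$.** If $\alpha\ge1/p$, then with probability at least $(1-Ch^p)^n\ge c$ no observation lies within $h$ of $x_0$. The flows (G) and (N) are then constant.

Now let $1/(p+2)\le\alpha<1/p$, so that $\eta\ge1$ and $nh^p\to\infty$. Consider
$$Z_n(y)=(L_n-g_h)(x_0+hy)/(h\eta),\qquad|y|\le2 .$$
This field converges weakly, in the uniform norm, to a centered Gaussian field $Z$ with covariance $f(x_0)(K*K)(y_1-y_2)$. The finite-dimensional distributions converge by Lindeberg's theorem. Tightness follows from Sobolev embedding, because each derivative of $Z_n$ has bounded second moments.

The support of $Z$ contains its reproducing kernel Hilbert space, and hence every multiple of $K*K$. That function is positive at $0$ and vanishes on $|y|=2$. So, with probability bounded away from zero,
$$\min_{|y|=2}Z_n(y)-Z_n(0)>2\sup|\nabla f| .$$
Since $\eta\ge1$, this event implies $L_n>L_n(x_0)$ on the sphere of radius $2h$ about $x_0$.

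Along (G) the value $L_n(\gamma)$ is nonincreasing. Along (N) the energy $L_n(\gamma)+|\dot\gamma|^2/2$ is nonincreasing and starts at $L_n(x_0)$. Neither flow can reach the sphere. This proves Theorem 4.1(iii) and completes Theorem 4.2(i). ∎
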